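# SHORT PROOFS OF CAPACITY AND HARDNESS FOR DATA-TO-READOUT INTERFACES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Two recent theorems describe projected quantum kernels through the circuit connecting the data to the readout. One bounds the feature dimension by the squared operator Schmidt rank. The other shows that narrow circuits can still be classically hard to evaluate and to learn. We prove both in full from the definitions. The first takes one paragraph, because the readout never leaves a fixed subspace. For the second, placing a single parity mask in the input removes the original random dictionary, its spectral analysis, and the conditional sampling in its reduction. We also prove the Goldreich–Levin theorem, which the original argument cites, using one second-moment inequality. Separately, we show that the capacity bound $r^2$ improves to $r^2-r+1$, which is optimal for every $r$.

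## 1 INTRODUCTION

A projected quantum kernel compares two inputs through the states they produce on a measured subsystem (Huang et al., 2021). Its expressive power therefore depends on how the data reach that subsystem. Anonymous (2026), called *the source* below, names this part of the circuit the *data-to-readout interface* and proves two theorems about it. Theorem 1 limits its capacity. Theorem 2 shows that limited capacity is compatible with a quantum learning advantage.

The proof of the first theorem is a brief calculation. The proof of the second uses one random dictionary of parities to supply the feature dimension, the unknown target, and the classical hardness, and each role needs its own analysis. This suggests a question:

*How much of that structure do the two theorems require?*

For Theorem 1, we replace the expansion of the channel by an observation about its support. The saving is small, since the original proof is already short.

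The main simplification concerns Theorem 2. We give the three roles to different parts of the input: a visible string supplies the dimension, an unknown parity of that string specifies the target, and one hidden bit supplies the hardness. A classical learner then becomes a predictor for the hidden bit with exactly the same advantage.

In summary, both theorems follow from elementary linear algebra and probability. No lemma of the source and no cryptographic theorem is assumed.

## 2 PRELIMINARIES

**Quantum operators.** The encoder $A$ and readout $B$ are finite qubit registers with state spaces $\mathcal H_A$ and $\mathcal H_B$. The *operator Schmidt rank* $r$ of a unitary $U$ on $AB$ is the least length of an expansion $U=\sum_{k=1}^r A_k\otimes B_k$.

**Projected kernels.** An input $x\sim P$ is encoded as $U_A(x)|0\rangle$, with density matrix $\rho_A(x)$. A fixed unitary $U$ then determines

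$$
\mathcal N(X)=\operatorname{Tr}_A\!\big[U(X\otimes|0\rangle\langle0|)U^\dagger\big],\qquad
\rho_B(x)=\mathcal N(\rho_A(x)),\qquad
k_B(x,x')=\operatorname{Tr}[\rho_B(x)\rho_B(x')].
$$

Let $\mathcal V_A$ be the real span of the states $\rho_A(x)$ over $x\in\operatorname{supp}P$. Let $D$ be the dimension of the corresponding span of the $\rho_B(x)$, and let $r_{\rm tr}$ be the rank of $\mathcal N$ on Hermitian operators.

**One-way functions and learners.** Let $F=F_n$ be injective and polynomial-time computable on $\mathbb F_2^n$. It is *classically one-way* if every probabilistic polynomial-time (PPT) algorithm recovers a uniform $a$ from $F(a)$ with negligible probability. It is *quantumly invertible* if a polynomial-time quantum algorithm recovers each $a$ with probability at least $2/3$.

A classical learner $\mathcal A$ receives an i.i.d. sample $S_m$ labeled by a target $f_t$ with values $\pm1$, and predicts the label of a fresh input $x$. Its *average advantage* is $\mathbb E[\mathcal A(S_m,x)f_t(x)]$ with $t$ uniform. Its running time includes both training and prediction.

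**Related work.** The source gives the only earlier proofs of these two theorems that we know. The support argument we use is standard, and the source itself applies it to controlled circuits in its Proposition 8. Submultiplicativity of operator Schmidt rank is also standard (Nielsen et al., 2003). Our sharper bound counts linear relations forced by $U^\dagger U=I$, following Cohen and Yu (2012), whose classification implies the case $r=2$. Girard et al. (2020) use a similar count for mixed-unitary rank.

Generating a learner's examples by evaluating a one-way function goes back to Kearns and Valiant (1994). Servedio and Gortler (2004) and Gyurik and Dunjko (2023) develop quantum separations on this principle. Our targets are parities of quantumly computed features, as in Yamasaki et al. (2026), and copying such features to the readout appears in Lemma 6 of the source.

Including a random mask in the input is the construction of Goldreich and Levin (1989). Our decoder is the one in Levin (1993), who credits Rackoff and Venkatesan, building on Alexi et al. (1988). We change only its analysis. One pointwise inequality replaces the tail bound, the union bound, and the separate treatment of inputs with different advantages. Levin's version has better quantitative security, which is not needed here.

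## 3 DATA-TO-READOUT INTERFACE

This section states the results and identifies the steps that disappear. The proofs are in Appendices A and B.

### 3.1 Structural Capacity

**Theorem 1 (Interface capacity; Anonymous, 2026).** *For every encoder, input distribution, and unitary $U$,*

$$
D=\operatorname{rank}(\mathcal N|_{\mathcal V_A})\le r_{\rm tr}\le r^2 .
$$

*Moreover, $r\le\kappa^b$ whenever $U$ has a circuit with $b$ crossing gates, each of operator Schmidt rank at most $\kappa$.*

Every readout state is supported on the span of the $r$ vectors $B_k|0\rangle$. Using this fact avoids both the double-sum formula for $\mathcal N$ and the passage from a complex operator span to its Hermitian part.

The computational results concern *controlled interfaces*

$$
U=(W_A\otimes W_B)\,C\,(V_A\otimes V_B),
$$

where $C$ is a product of $b$ gates on $B$, each controlled by one qubit of $A$. Write $C=\sum_sP_s\otimes U_s$, where $P_s$ projects onto the value $s$ of the control qubits, and set

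$$
|\psi(x)\rangle=V_AU_A(x)|0\rangle,\qquad p_s(x)=\|P_s\psi(x)\|^2,
$$

$$
|\theta_s\rangle=W_BU_sV_B|0\rangle,\qquad G_{ss'}=|\langle\theta_s|\theta_{s'}\rangle|^2 .
$$

The joint output is $\sum_sW_AP_s|\psi(x)\rangle\otimes|\theta_s\rangle$. Its first factors are mutually orthogonal, so tracing them out gives the source's factorization

$$
\rho_B(x)=\sum_sp_s(x)|\theta_s\rangle\langle\theta_s|,\qquad k_B(x,x')=p(x)^\top Gp(x').\tag{1}
$$

In particular, $D\le2^b$. A *copy interface* consists only of CNOTs from distinct encoder qubits to distinct blank readout qubits. It has $|\theta_s\rangle=|s\rangle$ and $G=I$.

The same support subspace also determines the best possible bound. The next statement is an addition to the source's results, and neither theorem depends on it.

**Proposition 1 (Optimal capacity).** *Every unitary of operator Schmidt rank $r$ satisfies $r_{\rm tr}\le r^2-r+1$. For every $r\ge1$, some unitary attains equality.*

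### 3.2 Classical Evaluation and Quantum Learning

**Theorem 2 (Computational and learning frontier; Anonymous, 2026).**

1. *Consider a controlled interface with polynomially many coordinates. Suppose classical polynomial time suffices to approximate $p(x)$ in $\ell_1$ and $G$ entrywise to any inverse-polynomial accuracy. Then it suffices to approximate the Gram matrix to such accuracy, and to run any polynomial-time kernel procedure requiring that precision.*

2. *There are interfaces with $D\le2$ for which approximating $p(x)$ is BQP-hard, and others for which approximating one entry of $G$ is BQP-hard. Unless $\mathrm{BQP}\subseteq\mathrm{BPP}$, neither task has a PPT algorithm.*

3. *Suppose an injective, polynomial-time computable $F$ is classically one-way and quantumly invertible. Then some learning problem has a controlled realization with $b=O(\log n)$, $G=I$, and $D=\Theta(n)$, together with the following separation. A polynomial-time quantum learner identifies the target from $O(\log(n/\delta))$ classical examples with probability at least $1-\delta$. Every PPT learner with polynomially many examples has negligible average advantage.*

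For part 3, take $n\ge2$, $\ell=\lceil\log_2n\rceil$, and $L=2^\ell$. Draw $a,u\in\mathbb F_2^n$ and $j\in\mathbb F_2^\ell$ independently and uniformly. The entire learning problem is

$$
x=(F(a),u,j),\qquad h(x)=a\cdot u,\qquad f_t(x)=(-1)^{h(x)+t\cdot j}\quad(t\in\mathbb F_2^\ell).\tag{2}
$$

Injectivity makes $h$ well defined. The interface copies $(j,h(x))$ to the readout. Table 1 compares the resulting proof with the original.

Table 1: **Changes in the proof of Theorem 2.** Part 1 and the hardness of $p(x)$ keep the source's short arguments.

| Step | Source | This paper |
|---|---|---|
| Targets | Public random family of linearly independent masks | One fixed class |
| Encoder | Index superposition and dictionary lookup | One inner product |
| Dimension | Diagonalize the population second-moment matrix | Two distinct states for each $j$ |
| Reduction | Exclude the zero mask, extend the challenge to a dictionary, match distributions | Append $j$ to the challenge |
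| Hard-core bit | Cited | Proved in Lemma 1 |
| Hard entry of $G$ | Compute, copy, and uncompute in one branch | Compute once, then apply two gates |

All $\ell$ bits of $t$ must be learned from the labels. The $L$ targets are also orthonormal in $L^2(P)$, so any linear representation of them needs at least $L$ dimensions. The dimension $\Theta(n)$ is therefore required by the task.

## 4 CONCLUSION

The capacity theorem rests on a common support for the readout states, and the learning separation rests on a parity hidden by one unpredictable bit. As in the source, the classical lower bound concerns prediction. We do not rederive the spectrum of the source's particular dictionary, which is not part of either theorem.

## AI USE STATEMENT

This paper was written by an AI system. Its proofs have not been machine-checked or independently refereed.

## REFERENCES

W. Alexi, B. Chor, O. Goldreich, and C. P. Schnorr. RSA and Rabin functions: Certain parts are as hard as the whole. *SIAM Journal on Computing*, 17:194–209, 1988.

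Anonymous. Characterizing projected quantum kernel learning via data-to-readout interfaces. Manuscript under review for ICLR 2027, 2026.

S. M. Cohen and L. Yu. All unitaries having operator Schmidt rank 2 are controlled unitaries. arXiv:1211.5201, 2012.

M. Girard, D. Leung, J. Levick, C.-K. Li, V. Paulsen, Y. T. Poon, and J. Watrous. On the mixed-unitary rank of quantum channels. arXiv:2003.14405, 2020.

O. Goldreich and L. A. Levin. A hard-core predicate for all one-way functions. In *STOC*, pages 25–32, 1989.

C. Gyurik and V. Dunjko. Exponential separations between classical and quantum learners. arXiv:2306.16028, 2023.

H.-Y. Huang, M. Broughton, M. Mohseni, R. Babbush, S. Boixo, H. Neven, and J. R. McClean. Power of data in quantum machine learning. *Nature Communications*, 12:2631, 2021.

M. Kearns and L. Valiant. Cryptographic limitations on learning Boolean formulae and finite automata. *Journal of the ACM*, 41(1):67–95, 1994.

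L. A. Levin. Randomness and non-determinism. *Journal of Symbolic Logic*, 58(3):1102–1103, 1993. arXiv:1211.0071.

M. A. Nielsen et al. Quantum dynamics as a physical resource. *Physical Review A*, 67:052301, 2003.

R. A. Servedio and S. J. Gortler. Equivalences and separations between quantum and classical learnability. *SIAM Journal on Computing*, 33(5):1067–1092, 2004.

H. Yamasaki, N. Isogai, and M. Murao. Advantage of quantum machine learning from general computational advantages. *npj Quantum Information*, 12:125, 2026.

**Organization of the appendices.** Appendix A proves Theorem 1 and Appendix B proves Theorem 2. Appendix C proves the additional Proposition 1.

## A INTERFACE CAPACITY PROOF

*Proof of Theorem 1.* By linearity, the readout states span $\mathcal N(\mathcal V_A)$, so $D=\operatorname{rank}(\mathcal N|_{\mathcal V_A})\le r_{\rm tr}$. The unitary $U=\sum_{k=1}^rA_k\otimes B_k$ maps $\mathcal H_A\otimes|0\rangle$ into $\mathcal H_A\otimes\mathcal S$, where

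$$
\mathcal S=\operatorname{span}\{B_1|0\rangle,\dots,B_r|0\rangle\}.
$$

Hence $\mathcal N$ takes values in the Hermitian operators on $\mathcal S$, and $r_{\rm tr}\le(\dim\mathcal S)^2\le r^2$. Finally, each local gate is one product operator and each crossing gate is a sum of at most $\kappa$. Multiplying out the circuit gives at most $\kappa^b$ product terms. □

## B COMPUTATIONAL AND LEARNING PROOFS

### B.1 Evaluation

*Proof of Theorem 2, part 1.* Let $\hat p,\hat p'$ approximate $p=p(x)$ and $p'=p(x')$ within $\epsilon\le1$ in $\ell_1$. Let $\hat G$ approximate $G$ within $\epsilon$ entrywise. Then

$$
\hat p^\top\hat G\hat p'-p^\top Gp'
=\hat p^\top(\hat G-G)\hat p'+(\hat p-p)^\top G\hat p'+p^\top G(\hat p'-p').
$$

Since $|G_{ss'}|\le1$ and $\|\hat p\|_1,\|\hat p'\|_1\le2$, the error is at most $4\epsilon+2\epsilon+\epsilon$. By (1), each Gram entry is thus obtained within $7\epsilon$ using polynomially many operations. Choose $\epsilon$ to meet the required precision. □

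*Proof of Theorem 2, part 2.* Let $Q$ be a circuit whose output qubit reads $1$ with probability $\alpha$. Distinguishing $\alpha\ge2/3$ from $\alpha\le1/3$ is BQP-hard by definition. Both constructions below have one crossing CNOT, so $D\le2$.

For the probabilities, let the input describe $Q$, run $Q$ in the encoder, and copy its output qubit. Then $p=(1-\alpha,\alpha)$.

For the geometry, let the encoder hold one classical bit. Let $V_B$ run $Q$ and then apply a Hadamard gate, controlled by the output of $Q$, to a fresh qubit. That qubit has reduced state $(1-\alpha)|0\rangle\langle0|+\alpha|+\rangle\langle+|$. Make it the target of the crossing CNOT and take $W_B=I$. With $\sigma_x$ the Pauli flip on that qubit,

$$
G_{01}=|\langle\theta_0|\sigma_x|\theta_0\rangle|^2=\alpha^2 .
$$

The two cases are separated by at least $1/3$ in both $\alpha$ and $\alpha^2$. An estimate of $p_1$ or $G_{01}$ with error below $1/6$ therefore distinguishes them. □

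### B.2 Learning

**Lemma 1 (Goldreich–Levin).** *If $F$ is classically one-way, then for every PPT algorithm $\mathcal B$ with values $\pm1$, the correlation*

$$
\varepsilon=\mathbb E\big[(-1)^{a\cdot u}\,\mathcal B(F(a),u)\big]
$$

*is negligible. Here $a,u\in\mathbb F_2^n$ are independent and uniform.*

*Proof.* Fix $q\ge1$ and put $J=2^q-1$. We construct an inverter for $y=F(a)$. It draws the coins of $\mathcal B$ once, together with uniform $M\in\mathbb F_2^{n\times q}$ and $c\in\mathbb F_2^q$. With $e_i$ the $i$th unit vector, it outputs $\hat a$ defined by

$$
(-1)^{\hat a_i}=\operatorname{sign}\sum_{z\in\mathbb F_2^q\setminus\{0\}}(-1)^{c\cdot z}\,\mathcal B(y,Mz+e_i),
$$

breaking ties arbitrarily.

The event $c=M^\top a$ has probability $2^{-q}$ and is independent of $(a,M,\text{coins})$. On this event the sum equals $(-1)^{a_i}J\xi_i$, where

$$
\xi_i=\frac1J\sum_{z\ne0}g(Mz+e_i),\qquad g(u)=(-1)^{a\cdot u}\mathcal B(y,u).
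$$

The inverter then succeeds whenever every $\xi_i$ is positive.

Fix $a$ and the coins, and let $\mu=\mathbb E_u\,g(u)$. Two distinct nonzero vectors over $\mathbb F_2$ are linearly independent. For each $i$, the points $Mz+e_i$ are therefore uniform and pairwise independent, which gives $\mathbb E_M(\xi_i-\mu)^2\le1/J$. Since $\xi_i\le1$,

$$
\mathbf 1\{\min_i\xi_i>0\}\ \ge\ \min_i\xi_i\ \ge\ \mu-\Big(\sum_{i=1}^n(\xi_i-\mu)^2\Big)^{1/2}.
$$

Average over $M$, $a$, and the coins. As $\mathbb E\mu=\varepsilon$ and the square root is concave,

$$
\varepsilon\le2^q\Pr[\hat a=a]+\sqrt{n/J}.\tag{3}
$$

For any constant $d\ge1$, take the least $q$ with $J\ge n^{2d+1}$. Then $2^q$ and the inverter's running time are polynomial, so one-wayness and (3) give $\varepsilon\le\operatorname{negl}(n)+n^{-d}$. The same argument applies to $-\mathcal B$. Since $d$ is arbitrary, $|\varepsilon|$ is negligible. □

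*Proof of Theorem 2, part 3.* Use the problem (2).

**Interface.** On $x=(y,u,j)$, the encoder loads $j$ and runs the quantum inverter $n$ times. It selects an output $\hat a$ satisfying $F(\hat a)=y$, using $0$ if there is none, and writes $\hat a\cdot u$ into a fresh qubit. All steps are performed coherently, with the workspace left in $A$.

Copy $j$ and this qubit to the readout. This gives $b=\ell+1$ and $G=I$. By (1),

$$
\rho_B(x)=(1-\eta_x)\,|j,h\rangle\langle j,h|+\eta_x\,|j,1-h\rangle\langle j,1-h|,
\qquad h=h(x),\quad \eta_x\le3^{-n}.
$$

For each $j$, both values of $h$ occur. Since $\eta_x<1/2$, they give two distinct trace-one operators, which span the two diagonal directions belonging to $j$. Thus $D=2L=\Theta(n)$.

The observable $\sum_{j,\beta}(-1)^{\beta+t\cdot j}|j,\beta\rangle\langle j,\beta|$ has expectation $(1-2\eta_x)f_t(x)$. Its expectation therefore always has the sign of the target. It equals the target exactly under the source's idealization of an error-free inverter.

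**Quantum learner.** Take $m=\ell+\lceil\log_2(2/\delta)\rceil$ examples. Majority votes over $O(\log(m/\delta))$ readouts per example recover all the bits $h(x_i)$, except with probability $\delta/2$. The labels then reveal all the parities $t\cdot j_i$. Each $t'\ne t$ matches these parities with probability $2^{-m}$. Checking all $L$ candidates therefore identifies $t$, except with a further probability $L2^{-m}\le\delta/2$.

**Classical learner.** Given a PPT learner $\mathcal A$, define $\mathcal B(y,u)$ as follows. Draw $t$ and $j$ uniformly. Generate a sample $S_m$ for $f_t$ by drawing fresh triples $(a_i,u_i,j_i)$ and evaluating (2), which requires no inversion. Output

$$
\mathcal B(y,u)=(-1)^{t\cdot j}\,\mathcal A\big(S_m,(y,u,j)\big).
$$

This is a PPT algorithm, and by (2),

$$
\mathbb E\big[(-1)^{a\cdot u}\mathcal B(F(a),u)\big]=\mathbb E\big[\mathcal A(S_m,x)f_t(x)\big].
$$

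The right side is the average advantage of $\mathcal A$. The left side is negligible by Lemma 1. □

## C OPTIMAL CAPACITY PROOF

*Proof of Proposition 1.* Put $|v_k\rangle=B_k|0\rangle$. If these vectors are dependent, Appendix A gives $r_{\rm tr}\le(r-1)^2$, which suffices. Assume they are independent. From

$$
\mathcal N(X)=\sum_{k,l}\operatorname{Tr}(A_l^\dagger A_kX)\,|v_k\rangle\langle v_l|
$$

and the independence of the operators $|v_k\rangle\langle v_l|$, we obtain

$$
r_{\rm tr}=\dim_{\mathbb C}\operatorname{span}\{A_l^\dagger A_k\}_{k,l}.\tag{4}
$$

Here we used that complexifying a real linear map preserves its rank.

Let $\mathcal T=\operatorname{span}\{B_l^\dagger|v_k\rangle\}_{k,l}$. The injective map $U^\dagger$ sends $\mathcal H_A\otimes\mathcal S$ into $\mathcal H_A\otimes\mathcal T$, so $\dim\mathcal T\ge r$. The vectors $w\in\mathcal T$ orthogonal to $|0\rangle$ thus form a space of dimension at least $r-1$. Each gives a relation

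$$
\sum_{k,l}\langle w|B_l^\dagger|v_k\rangle\,A_l^\dagger A_k
=(I\otimes\langle w|)\,U^\dagger U\,(I\otimes|0\rangle)=0 .
$$

The coefficients depend conjugate-linearly on $w$. They all vanish only if $w\perp\mathcal T$, that is, only if $w=0$. The $r^2$ operators in (4) therefore satisfy at least $r-1$ independent relations, proving the bound.

For equality, give $A$ exactly $r+1$ qubits and let $R$ cyclically shift its $2^{r+1}$ basis states. Take $\dim\mathcal H_B\ge r$ and split the Hadamard basis of $B$ into $r$ nonempty groups, with projectors $\Pi_1,\dots,\Pi_r$. Then

$$
U=\sum_{k=1}^rR^{2^k}\otimes\Pi_k
$$

is unitary. Both families of factors are linearly independent, so its operator Schmidt rank is $r$. The vectors $\Pi_k|0\rangle$ are nonzero and orthogonal, so (4) applies.

The integers $2^k-2^l$ with $k\ne l$ are distinct, nonzero, and smaller than $2^r$ in absolute value. They therefore remain distinct and nonzero modulo $2^{r+1}$. Together with the identity, they give $r(r-1)+1$ distinct cyclic shifts. These matrices have disjoint supports and hence are linearly independent. By (4), $r_{\rm tr}=r^2-r+1$. □
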